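\documentclass{IEEEtran}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\BRhat}{\widehat{\text{BR}}{}^\lambda}
\newcommand{\res}[1]{\left\langle #1\right\rangle}
\newcommand{\Qo}{Q_{\mathrm{out}}}
\newcommand{\Qi}{Q_{\mathrm{in}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Complete Symmetry Breaking by Smooth Fictitious Play in $N\times 2$ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when smooth fictitious play leads the identical players of a symmetric $N\times 2$ ($N$-player, two-action) game to $N$ different mixed strategies. Under logit or probit smoothing, the mere existence of such a rest point forces the process to converge to it with probability 1, up to a relabeling of the players. An analytic smoothing rule has this property if and only if the quantile function of its noise is strictly matrix monotone of order $N$. If that function is not operator monotone, then the number of distinct limiting strategies at a given distance or more from the pure ones is bounded, independently of the game and of $N$.
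\end{abstract}

\section{Introduction}
Many problems in decentralized control involve identical agents that each make a binary decision, such as whether to transmit or which of two routes to take. These problems are modeled by symmetric $N\times2$ games, and every such game is a potential game \cite{MS}. Good outcomes usually require the agents to behave differently. Since the game does not distinguish between them, it falls to the learning process to break the symmetry.

A standard learning process is \emph{smooth fictitious play} (smooth FP) \cite{FK,HS}, in which each player makes a noisy best response to the empirical play of the others. Its rest points are called Nash distributions, or quantal response equilibria \cite{MP}. Two regimes are well understood. When the smoothing parameter is large, the Nash distribution is unique (see \cite{Wang} for recent thresholds), so all players end up alike. When it is small, Swenson and Poor \cite{SP} showed that in almost all $N\times 2$ potential games the logit process settles next to a pure equilibrium, so the players take on essentially two roles.

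We ask what can happen between these regimes. How many different mixed strategies can identical players learn? Can they all differ, and can this be made to happen with probability 1?

Our main result answers these questions for every analytic smoothing rule. Call a strategy profile \emph{fully asymmetric} if no two players use the same strategy. Under logit smoothing, if a symmetric $N\times2$ game has a fully asymmetric Nash distribution, then that point is linearly stable, every Nash distribution other than its permutations is linearly unstable, and smooth FP converges to one of the permutations with probability 1. For a general rule and a given $N$, this holds exactly when the quantile function of the noise is strictly \emph{matrix monotone} of order $N$ (see Theorem \ref{thm:main}).

Letting $N$ vary gives a dichotomy (see Theorem \ref{thm:dichotomy}). With logistic, Gaussian or Cauchy noise, any list of interior mixed strategies is the almost sure outcome of learning in an explicit symmetric game. With noise of density proportional to $e^{-t^4}$, in contrast, only a bounded number of different strategies can be learned in any compact set of interior strategies, however many players there are.

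The argument rests on one observation. At a fully asymmetric Nash distribution, the Hessian of the smoothed potential does not depend on the payoffs. It is the negative of a \emph{Loewner matrix} \cite{Loewner} of the smoothing rule. This settles local stability. The main work is the passage from local to global stability, which we carry out by counting sign changes in the manner of total positivity theory \cite{Karlin}.

We remark that the closest earlier studies concern particular symmetric games. Duffy and Hopkins \cite{DH} showed that learning sorts the players of a market entry game into two groups. Kets and Voorneveld \cite{KV} found the vanishing-noise limits of logit equilibria in the three-player minority game. Instability of mixed equilibria is studied in \cite{HH} for two-player potential games, in \cite{Emmons} for symmetric teams, and in \cite{SoMa} for general games and regularizers. None of these works gives a criterion for complete symmetry breaking.

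We also remark that several of our ingredients have precedents. The algebraic identity behind our Hessian formula is used, without smoothing, in \cite{Hoeffding,KV}. Entropy and related sums are studied as functions of the elementary symmetric polynomials, using Pick functions, in \cite{JM,Silhavy}. An absence of spurious local optima in a related moment-matching problem appears in \cite{KB}. For $N=2$ our condition is a sign condition on the Schwarzian derivative, which is a classical route from local to global stability for interval maps \cite{Singer}; higher-order versions are developed in \cite{KS}.

Section \ref{sec:notation} fixes notation. Section \ref{sec:SFP} defines smooth FP and describes its limits. Section \ref{sec:monotone} discusses matrix monotone smoothing rules. Section \ref{sec:ND} analyzes the Nash distributions of symmetric games and ends with the main results, and Section \ref{sec:conclusion} offers concluding comments.

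\section{Notation}\label{sec:notation}
There are $N\geq2$ players, each with actions $-1$ and $+1$. We represent a mixed strategy by its mean $x_i\in[-1,1]$, so that $+1$ has probability $(1+x_i)/2$.

The game is \emph{symmetric} if each player's payoff is the same function of her own action and of the number of opponents playing $+1$. Let $d_k$ be the gain from switching from $-1$ to $+1$ when $k$ opponents play $+1$. Only these gains affect the dynamics, so we identify the game with $(d_0,\ldots,d_{N-1})\in\R^N$. A potential is obtained by assigning the value $d_0+\cdots+d_{k-1}$ to each action profile with $k$ entries equal to $+1$. Its expectation $U(x)$ is a symmetric polynomial that is affine in each $x_i$. Conversely, every such polynomial defines a symmetric game. We write $\partial_i$ for $\partial/\partial x_i$.

\begin{definition}
A \emph{smoothing rule} is a real-analytic map $\varphi$ of $(-1,1)$ onto $\R$ with $\varphi'>0$. The smoothed best response with parameter $\lambda>0$ is
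$$
\BRhat_i(x):=\varphi^{-1}\big(\partial_iU(x)/\lambda\big).
$$
A fixed point of $\BRhat$ is a \emph{Nash distribution}.
\end{definition}

Equivalently, player $i$ chooses $+1$ when $\partial_iU(x)/\lambda$ exceeds a noise variable with quantile function $t\mapsto\varphi(2t-1)$. The logit rule of \cite{SP} is $\varphi=\artanh$. Up to scale, Gaussian noise (the probit rule) gives $\varphi=\erf^{-1}$, and Cauchy noise gives $\varphi(y)=\tan(\pi y/2)$.

For a finite list $y=(y_1,\ldots,y_m)$ we set
$$
p_y(w):=\prod_{j=1}^m(w-y_j).
$$
If $R$ is a rational function whose poles lie in $(-1,1)$, we let $\res{R}$ denote the sum of the residues of $\varphi R$ at those poles. This is linear in $R$, and
$$
\res{\frac1{w-r}}=\varphi(r),\qquad \res{\frac1{(w-r)^2}}=\varphi'(r).
$$
For a polynomial $B$, the number $\res{B/p_y}$ is the divided difference of $\varphi B$ at the nodes $y_1,\ldots,y_m$, which may repeat. By the Hermite--Genocchi formula,
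\begin{equation}\label{eq:HG}
\res{\frac{B}{p_y}}=\frac{1}{(m-1)!}\,\E\Big[(\varphi B)^{(m-1)}\Big(\sum_j t_jy_j\Big)\Big],
\end{equation}
where $(t_1,\ldots,t_m)$ is uniform on the probability simplex. In particular, it is continuous in the nodes. All polynomials below have real coefficients.

\section{Smooth FP}\label{sec:SFP}
\subsection{Smooth Fictitious Play}
Let $a(n)\in\{-1,+1\}^N$ be the actions taken in round $n$, and let $x(n)=\frac1n\sum_{s=1}^na(s)$. The first profile $a(1)$ is arbitrary. Given the history $\mathcal F_n$, the players draw their next actions independently, with means $\BRhat_i(x(n))$. Setting $F(x):=\BRhat(x)-x$ and $\gamma_n:=1/(n+1)$, we have
\begin{equation}\label{eq:SFP}
x(n+1)=x(n)+\gamma_n\big(F(x(n))+\xi(n+1)\big),
\end{equation}
where the $\xi(n)$ are bounded martingale differences. Since $\nabla U$ is bounded on the cube, there is a $\delta>0$ with $|\BRhat_i|\leq1-2\delta$. Hence the conditional covariance of $\xi(n+1)$ is at least $\delta I$.

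\subsection{Smoothed Best-Response Dynamics}
The mean dynamics of \eqref{eq:SFP} are $\dot x=F(x)$. As in \cite{HS}, they have the Lyapunov function
$$
V(x):=\frac{U(x)}{\lambda}-\sum_{i=1}^N\int_0^{x_i}\varphi(y)\,dy
$$
on $(-1,1)^N$. Indeed,
\begin{equation}\label{eq:gradient}
F_i(x)=\varphi^{-1}\big(\varphi(x_i)+\partial_iV(x)\big)-x_i=\omega_i(x)\,\partial_iV(x)
\end{equation}
with $\omega_i$ continuous and positive. The Nash distributions are therefore the critical points of $V$. At such a point the Jacobian is $DF=\diag(1/\varphi'(x_i))\nabla^2V$. It is diagonalizable, and its eigenvalues are real and have the same signs as those of $\nabla^2V$.

\begin{definition}
A Nash distribution is \emph{linearly stable} if $\nabla^2V$ is negative definite there, and \emph{linearly unstable} if $\nabla^2V$ has a positive eigenvalue there.
\end{definition}

We cannot assume that rest points are hyperbolic, or even isolated. We will instead use the following special case of a theorem of Raimond and Tarr\`es, whose work extends that of Pemantle \cite{Pemantle}.

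\begin{theorem}[{\cite[Theorem 2.2.1]{RT}}]\label{thm:RT}
Let $Z_n,G_n,\varepsilon_n,r_n$ be adapted sequences in $\R^d$ with
$$
Z_{n+1}-Z_n=\gamma_n(G_n+\varepsilon_{n+1}+r_{n+1}),
$$
where the $\varepsilon_n$ are bounded martingale differences. Suppose that, almost surely on an event $\Omega_0$, we have $Z_n\cdot G_n\geq0$ for all large $n$, $\sum_n|r_n|^2<\infty$, and $\liminf_n\E[|\varepsilon_{n+1}|^2\mid\mathcal F_n]>0$. Then $\P(\Omega_0\cap\{Z_n\to0\})=0$.
\end{theorem}

The next proposition combines this with a standard {\L}ojasiewicz argument (compare \cite{Tadic}). We include the proof for completeness.

\begin{proposition}\label{prop:limit}
With probability 1, $x(n)$ converges to a Nash distribution that is not linearly unstable.
\end{proposition}
\begin{proof}
\emph{Convergence.} The martingale $\sum_n n^{1/3}\gamma_n\xi(n+1)$ is bounded in $L^2$, so it converges almost surely. Fix a sample path on which it does. The positive constants $c,C$ below may depend on this path and may change from line to line. Summation by parts gives
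$$
\rho_n:=\sum_{k\geq n}\gamma_k\xi(k+1)=O(n^{-1/3}),
$$
and Kronecker's lemma gives $\limsup_n|x_i(n)|\leq1-2\delta$. For large $n$, the point $y_n:=x(n)+\rho_n$ thus lies in $[-1+\delta,1-\delta]^N$, and
$$
y_{n+1}-y_n=\gamma_n\big(F(y_n)+O(n^{-1/3})\big).
$$
Put $g_n:=|\nabla V(y_n)|+n^{-1/3}$. By \eqref{eq:gradient} and Taylor's formula, $|y_{n+1}-y_n|\leq C\gamma_ng_n$ and
$$
V(y_{n+1})-V(y_n)\geq\gamma_n\big(c|\nabla V(y_n)|^2-Cn^{-2/3}\big).
$$
For a large enough constant $C_0$, the sequence $W_n:=V(y_n)-C_0n^{-2/3}$ therefore satisfies $W_{n+1}-W_n\geq c\gamma_ng_n^2$ for large $n$. It increases to a finite limit $W$, and so $\liminf g_n=0$. Hence $(y_n)$ has a cluster point $x^*$ with $\nabla V(x^*)=0$ and $V(x^*)=W$.

Since $V$ is analytic, the {\L}ojasiewicz inequality \cite{Loj} gives $\theta\in[\frac12,1)$ and a ball $B$ about $x^*$ on which $|V-W|^\theta\leq C|\nabla V|$. Let $b_n:=W-W_n>0$. If $y_n\in B$, then $b_n^\theta\leq Cg_n$, and by concavity
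$$
b_n^{1-\theta}-b_{n+1}^{1-\theta}\geq(1-\theta)\frac{b_n-b_{n+1}}{b_n^\theta}\geq c|y_{n+1}-y_n|.
$$
Sum this from a time at which both $b_n$ and $|y_n-x^*|$ are small. It follows that $y_n$ never leaves $B$ and that its path has finite length. Thus $x(n)\to x^*$.

\emph{Avoidance.} Let $p$ be a linearly unstable Nash distribution. Choose affine coordinates $(x^-,x^+)$ centered at $p$ that diagonalize $DF(p)$, with $x^+$ corresponding to the block $\Lambda$ of positive eigenvalues. By the center-stable manifold theorem \cite{HPS}, there is a $C^2$ map $h$ with $h(0)=0$ and $Dh(0)=0$ such that, near $p$, the field $F$ is tangent to the graph $x^+=h(x^-)$ and all rest points lie on this graph.

Let $Z$ be a $C^2$ map on the cube that equals $x^+-h(x^-)$ near $p$, and let $G:=(DZ)F$. In the local coordinates $(x^-,Z)$, the $C^1$ map $G$ vanishes when $Z=0$, and $\partial G/\partial Z=\Lambda$ at $p$. Hence $Z\cdot G\geq0$ on a small open ball $B_p$ about $p$. By Taylor's formula, $Z_n:=Z(x(n))$ satisfies the recursion of Theorem \ref{thm:RT} with $G_n=G(x(n))$, $\varepsilon_{n+1}=DZ(x(n))\xi(n+1)$ and $r_n=O(1/n)$. Since $DZ$ has full rank on $B_p$, the hypotheses hold on the event $\{x^*\in B_p\}$. But $Z_n\to Z(x^*)=0$ on this event, so it has probability zero. Countably many of the balls $B_p$ cover the linearly unstable Nash distributions.
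\end{proof}

\section{Matrix Monotone Smoothing Rules}\label{sec:monotone}
The definitions and lemmas of this section apply to any real-analytic function $\varphi$ on $(-1,1)$. For distinct $y_1,\ldots,y_m\in(-1,1)$, the \emph{Loewner matrix} $L(y)$ has entries
$$
L_{ii}=\varphi'(y_i),\qquad L_{ij}=\frac{\varphi(y_i)-\varphi(y_j)}{y_i-y_j}\quad(i\neq j).
$$

\begin{definition}
The function $\varphi$ is \emph{monotone of order $m$} if all its $m\times m$ Loewner matrices are positive semidefinite, and \emph{strictly} so if they are all positive definite. It is \emph{operator monotone} if it is monotone of every order.
\end{definition}

The terminology comes from the following classical result.

\begin{theorem}[Loewner \cite{Loewner}; see \cite{Donoghue}]\label{thm:Loewner}
The function $\varphi$ is monotone of order $m$ if and only if $X\preceq Y$ implies $\varphi(X)\preceq\varphi(Y)$ for all $m\times m$ Hermitian matrices with spectra in $(-1,1)$. It is operator monotone if and only if it continues analytically to the upper half-plane with nonnegative imaginary part there.
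\end{theorem}

Loewner matrices are easily expressed by residues. For $v\in\R^m$, write $\sum_iv_i/(w-y_i)=A/p_y$. As $v$ varies, $A$ ranges over all polynomials of degree less than $m$, and
\begin{equation}\label{eq:L-form}
v^TL(y)v=\res{A^2/p_y^2}.
\end{equation}
When all nodes merge at a point $r$, the role of $L$ is taken by the Hankel matrix
$$
H_m(r):=\big(c_{i+j-1}(r)\big)_{i,j=1}^m,\qquad c_n(r):=\varphi^{(n)}(r)/n!.
$$
Namely, if $\sum_{i=1}^mv_i(w-r)^{-i}=A/(w-r)^m$, then
\begin{equation}\label{eq:H-form}
v^TH_m(r)v=\res{\frac{A^2}{(w-r)^{2m}}}=\frac{(\varphi A^2)^{(2m-1)}(r)}{(2m-1)!}.
\end{equation}

Part (i) of the next lemma is the Dobsch--Donoghue criterion \cite{Donoghue}. The approach through divided differences of $\varphi A^2$ follows Hein\"avaara \cite{Heinavaara}.

\begin{lemma}\label{lem:monotone}
Let $N\geq2$.
\begin{itemize}
\item[(i)] $\varphi$ is monotone of order $N$ if and only if $H_N(r)\succeq0$ for all $r\in(-1,1)$.
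\item[(ii)] If $\varphi$ is monotone of order $N$ but not strictly, then there is a polynomial $A\neq0$ of degree less than $N$ such that $\varphi A$ is a polynomial of degree less than $N$.
\item[(iii)] Let $\varphi$ be strictly monotone of order $N$, and let $1\leq m\leq N$. If $B\neq0$ is a polynomial of degree at most $2m-2$ that is nonnegative on $\R$, and $y_1,\ldots,y_{2m}\in(-1,1)$ are not all equal, then $\res{B/p_y}>0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\deg A<N$, let $T_A:=(\varphi A^2)^{(2N-1)}$. If $\varphi$ is monotone of order $N$, then merging the nodes in \eqref{eq:L-form} shows that $T_A\geq0$. Conversely, if every $T_A\geq0$, then \eqref{eq:L-form} is nonnegative by \eqref{eq:HG}. With \eqref{eq:H-form}, this proves (i).

Now let $\varphi$ be monotone of order $N$. Each $T_A$ is analytic and nonnegative. By \eqref{eq:HG}, either $T_A\equiv0$, or $\res{A^2/p_y}>0$ for every list $y$ of $2N$ nodes that are not all equal. Thus $\varphi$ is strictly monotone of order $N$ exactly when $T_A\not\equiv0$ for every $A\neq0$.

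For (ii), take $A\neq0$ with $T_A\equiv0$. For each $r$, the quadratic form $B\mapsto T_B(r)$ is positive semidefinite and vanishes at $A$. Hence $(\varphi AB)^{(2N-1)}\equiv0$ whenever $\deg B<N$. Taking $B=1$ shows that $\varphi A$ is a polynomial, and taking $B=w^{N-1}$ bounds its degree by $N-1$.

For (iii), multiply $B$ and $p_y$ by $w^{2(N-m)}$ to reduce to $m=N$. Then write $B$ as a sum of two squares of polynomials of degree less than $N$.
\end{proof}

If $\varphi$ is not operator monotone, then by definition \emph{some} Loewner matrix fails to be positive semidefinite. Analyticity gives much more.

\begin{lemma}\label{lem:cap}
Suppose that $\varphi$ is not operator monotone, and let $J\subset(-1,1)$ be compact. Then there is an $M$ such that every list $y$ of distinct points of $J$ with $L(y)\succeq0$ has length at most $M$.
\end{lemma}
\begin{proof}
The sets $J_m:=\{r\in J:H_m(r)\succeq0\}$ are compact and nested. Suppose that they share a point $r$. By Hamburger's theorem, there is a positive measure $\mu$ on $\R$ with $\int s^n\,d\mu=c_{n+1}(r)$ for all $n\geq0$. These moments grow at most exponentially, so $\mu$ has compact support. Near $r$ we then have
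$$
\varphi(w)=\varphi(r)+\int\frac{w-r}{1-s(w-r)}\,d\mu(s).
$$
The right side is analytic with nonnegative imaginary part in the upper half-plane. By the identity theorem it continues $\varphi$ along all of $(-1,1)$, which contradicts Theorem \ref{thm:Loewner}.

Hence $J_m$ is empty for some $m$. There is then an $\eta>0$ such that no $m$ distinct points of $J$ within distance $\eta$ of one another have a positive semidefinite Loewner matrix. Otherwise, passing to a limit in \eqref{eq:L-form} and using \eqref{eq:H-form} would give a point of $J_m$. Since principal submatrices inherit semidefiniteness, $M=(m-1)\lceil2/\eta\rceil$ has the required property.
\end{proof}

We now place the common smoothing rules in this hierarchy.

\begin{proposition}\label{prop:rules}
The logit, probit and Cauchy rules are strictly monotone of every order. The rule with noise density proportional to $e^{-t^4}$ is strictly monotone of order 2 but not monotone of order 3. For each $N\geq2$, some rule is strictly monotone of order $N$ but not monotone of order $N+1$.
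\end{proposition}
\begin{proof}
We have $\artanh y=\frac12\int_{|t|>1}(\frac1{t-y}-\frac1t)\,dt$. By differentiation and partial fractions, the logit rule satisfies
\begin{equation}\label{eq:logit}
\res{R}=\frac12\int_{|t|>1}R(t)\,dt
\end{equation}
whenever $R(w)=O(w^{-2})$ at infinity. Thus \eqref{eq:L-form} and \eqref{eq:H-form} are positive for $v\neq0$.

The function $\tan(\pi w/2)$ maps the upper half-plane into itself. The entire function $\erf$ has no critical points, and its only finite asymptotic values are $\pm1$ \cite{Nevanlinna}. Hence $\erf^{-1}$ continues analytically to the upper half-plane. It takes no real value there, because $\erf$ is real on $\R$. Its imaginary part is positive near $0$, and therefore throughout. Neither of these two rules is rational, so Theorem \ref{thm:Loewner} and Lemma \ref{lem:monotone}(ii) give the first claim.

For the second, $\det H_2$ has the sign of the Schwarzian derivative of $\varphi$, which is opposite to that of $\varphi^{-1}$. For a noise density $g$, the latter Schwarzian is $(\log g)''-\frac12((\log g)')^2$, and here it is nonpositive. So $\varphi$ is monotone of order 2, and strictly so since it is not a M\"obius map. On the other hand, $\varphi(y)=\alpha y+\beta y^5+O(y^9)$ with $\beta>0$. The principal minor $c_3c_5-c_4^2$ of $H_3(r)$ equals $-15\beta^2r^2+O(r^6)$, which is negative for small $r\neq0$.

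For the third, we adapt the example of \cite{HJT}. Let $h$ be the Taylor polynomial of $\artanh$ of degree $2N-1$. Its matrix $H_N(0)$ is that of $\artanh$, so it is positive definite. Hence $y\mapsto h(\eta y)$ is monotone of order $N$ for small $\eta>0$. The last row of its matrix $H_{N+1}(0)$ is nonzero but has a zero diagonal entry, so that matrix is not positive semidefinite. Take $\varphi(y)=h(\eta y)+\epsilon\artanh y$ with $\epsilon>0$ small.
\end{proof}

\section{Nash Distributions in Symmetric Games}\label{sec:ND}
\subsection{Nash Distributions and Loewner Matrices}
The following identity connects the two preceding sections.

\begin{proposition}\label{prop:hessian}
Let $x$ be a Nash distribution of a symmetric $N\times2$ game, and let $S$ be a set of players whose strategies at $x$ are pairwise distinct. Then the principal submatrix of $\nabla^2V(x)$ indexed by $S$ is $-L((x_i)_{i\in S})$.
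\end{proposition}
\begin{proof}
The diagonal entries are $-\varphi'(x_i)$, since $\partial_i^2U=0$. For $i\neq j$, symmetry gives $U=\alpha+\beta(x_i+x_j)+\gamma x_ix_j$, where $\alpha,\beta,\gamma$ depend only on the other coordinates. Therefore
$$
\partial_iU-\partial_jU=-(x_i-x_j)\,\partial_i\partial_jU.
$$
At a Nash distribution, the left side is $\lambda(\varphi(x_i)-\varphi(x_j))$.
\end{proof}

Next we construct a game with a prescribed Nash distribution. For $z\in(-1,1)^N$, let $\Gamma_z$ be the symmetric game with expected potential
$$
U_z(x):=-\lambda\res{p_x/p_z}.
$$
If $z$ is fully asymmetric, the potential of an action profile with $k$ entries equal to $+1$ is
$$
-\lambda\sum_{j=1}^N\frac{\varphi(z_j)}{p_z'(z_j)}\,(z_j-1)^k(z_j+1)^{N-k}.
$$
Differentiating $U_z$ shows that, in $\Gamma_z$,
\begin{equation}\label{eq:first}
\partial_iV(x)=\res{\frac{f}{w-x_i}},\qquad f:=\frac{p_x-p_z}{p_z}.
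\end{equation}

\begin{proposition}\label{prop:design}
The profile $z$ is a Nash distribution of $\Gamma_z$. If $z$ is fully asymmetric, it is a Nash distribution of no other symmetric game.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{eq:first}. In any symmetric game, $U$ is a linear combination of elementary symmetric polynomials. So $U(x)=-\lambda\ell(p_x)$ for some linear functional $\ell$, and $\partial_iU(x)=\lambda\ell(p_x/(w-x_i))$. The game is thus determined by the restriction of $\ell$ to polynomials of degree less than $N$. If $z$ is a Nash distribution, then $\ell(p_z/(w-z_i))=\varphi(z_i)$ for all $i$. When the $z_i$ are distinct, these equations specify that restriction on a basis.
\end{proof}

\subsection{Instability of the Other Nash Distributions}
The next proposition is the central step. It shows that every competing Nash distribution contains two players who use the same strategy and whom the dynamics push apart.

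\begin{proposition}\label{prop:unstable}
Let $\varphi$ be strictly monotone of order $N$, and let $z\in(-1,1)^N$. If $x$ is a Nash distribution of $\Gamma_z$ that is not a permutation of $z$, then there are players $i\neq j$ with $x_i=x_j$ and
$$
(e_i-e_j)^T\nabla^2V(x)(e_i-e_j)>0,
$$
where $e_i$ is the $i$th unit vector. In particular, $x$ is linearly unstable.
\end{proposition}
\begin{proof}
Let $f$ be as in \eqref{eq:first}, so that $\res{f/(w-x_i)}=0$ for all $i$. If $x_i=x_j=r$ with $i\neq j$, then half of the displayed quadratic form is
\begin{equation}\label{eq:kappa}
\kappa(r):=-\varphi'(r)+\res{\frac{p_x}{p_z\,(w-r)^2}}=\res{\frac{f}{(w-r)^2}}.
\end{equation}
We will construct a rational function
\begin{equation}\label{eq:g}
g(w)=\sum_r\frac{\alpha_r}{w-r}+\sum_{r\in\mathcal R}\frac{\beta_r}{(w-r)^2}
\end{equation}
with $\res{fg}>0$. Here the first sum is over coordinates of $x$, the set $\mathcal R$ consists of repeated coordinates of $x$, and every $\beta_r>0$. Since $\res{fg}=\sum_{r\in\mathcal R}\beta_r\kappa(r)$, it will follow that $\kappa(r)>0$ for some $r\in\mathcal R$.

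\emph{Step 1: Sign changes.} The polynomial $p_x-p_z$ is nonzero and has degree $N-1-\nu$ for some $\nu\geq0$. Factor it as
$$
p_x-p_z=c\,\Qi\Qo Q_+,
$$
where $c\neq0$ and the three polynomials are monic. The factor $\Qi$ contains the roots in $(-1,1)$, the factor $\Qo$ contains the other real roots, and $Q_+$ contains the nonreal roots. Then $Q_+>0$ on $\R$. With $k:=\nu+\deg\Qo$, we have
\begin{equation}\label{eq:degrees}
k+\deg\Qi+\deg Q_+=N-1.
\end{equation}

Define the integer-valued step function
$$
E(y):=\#\{i:x_i\leq y\}-\#\{i:z_i\leq y\}.
$$
It is nonzero, and it vanishes outside a compact subinterval of $(-1,1)$ containing all the $x_i$ and $z_i$. For real $w$ outside that interval,
$$
\int\frac{E(y)}{w-y}\,dy=\sum_i\log\frac{w-x_i}{w-z_i}=\log(1+f(w)).
$$
If $w_0$ is a root of $\Qo$ of multiplicity $\mu$, the right side vanishes to order $\mu$ at $w_0$. Hence $\int E(y)(w_0-y)^{-j}dy=0$ for $1\leq j\leq\mu$. As $w\to\infty$, the right side is asymptotic to $cw^{-\nu-1}$. Hence $\int E(y)y^jdy$ equals $0$ for $0\leq j<\nu$ and equals $c$ for $j=\nu$.

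Set $\tilde E:=E/(c\Qo)$ on $(-1,1)$. For a polynomial $A$ of degree at most $k$, expanding $A/\Qo$ in partial fractions now gives
\begin{equation}\label{eq:orth}
\int\tilde E(y)A(y)\,dy=\text{the coefficient of $y^k$ in $A$}.
\end{equation}
We claim that there are points $y_0<\cdots<y_k$ with
\begin{equation}\label{eq:alternate}
(-1)^{k-j}\tilde E(y_j)>0,\qquad j=0,\ldots,k.
\end{equation}
Let $s$ be the number of sign changes of $\tilde E$, ignoring zeros. Placing one root at each sign change gives a polynomial $A$ of degree $s$ with $\tilde EA\geq0$ and $\int\tilde EA>0$. By \eqref{eq:orth}, $s\geq k$. If $s=k$, then \eqref{eq:orth} also shows that $A$ has positive leading coefficient. The last sign of $\tilde E$ is then positive, which gives \eqref{eq:alternate}. If $s>k$, there are $k+2$ points of alternating sign, and we discard the first or the last.

\emph{Step 2: Choice of poles.} Since $c\Qo$ has constant sign on $(-1,1)$, the values $E(y_j)$ alternate in sign. If $E(y_j)>0$, let $r_j$ be the largest coordinate of $x$ that is at most $y_j$. If $E(y_j)<0$, let $r_j$ be the smallest coordinate of $x$ that exceeds $y_j$. These exist by the definition of $E$. For consecutive indices there are two cases.
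\begin{itemize}
\item If $E(y_j)>0>E(y_{j+1})$, then $r_j\leq y_j<y_{j+1}<r_{j+1}$.
\item If $E(y_j)<0<E(y_{j+1})$, then $E$ rises by at least 2, because it is integer valued. So at least two players have strategies in $(y_j,y_{j+1}]$. The smallest of these strategies is $r_j$ and the largest is $r_{j+1}$. Thus $r_j\leq r_{j+1}$, with equality only at a repeated coordinate of $x$.
\end{itemize}
The two cases alternate, so $r_0\leq\cdots\leq r_k$ and no value occurs three times. Define
$$
g(w):=\frac{c\,\Qo(w)}{\prod_{j=0}^k(w-r_j)}.
$$
Since $\deg\Qo\leq k$, this has the form \eqref{eq:g}. At a double pole $r=r_j=r_{j+1}$,
$$
\beta_r=\frac{c\,\Qo(r)}{\prod_{l\neq j,j+1}(r-r_l)}.
$$
Exactly $k-j-1$ factors in the denominator are negative. By \eqref{eq:alternate}, $\beta_r$ therefore has the sign of $E(y_{j+1})$, which is positive.

\emph{Step 3: Positivity.} Multiplying numerator and denominator by $\Qi$, we obtain
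$$
fg=\frac{(c\,\Qi\Qo)^2\,Q_+}{p_z\,\Qi\,\prod_{j=0}^k(w-r_j)}.
$$
All roots of the denominator lie in $(-1,1)$. By \eqref{eq:degrees}, its degree is the even number $2m:=2N-\deg Q_+$. The numerator is nonnegative on $\R$ and has degree $2m-2-2\nu$.

The roots of the denominator are not all equal. This is clear unless all $z_i$ equal some $\zeta$. In that case, $E(y_0)>0$ forces $r_0\leq y_0<\zeta$, while $E(y_0)<0$ forces $r_0>y_0\geq\zeta$. Lemma \ref{lem:monotone}(iii) now gives $\res{fg}>0$.
\end{proof}

\subsection{Main Results}
We can now characterize the smoothing rules under which complete symmetry breaking is always learned.

\begin{theorem}\label{thm:main}
Fix $N\geq2$, $\lambda>0$ and a smoothing rule $\varphi$. The following are equivalent.
\begin{itemize}
\item[(a)] $\varphi$ is strictly monotone of order $N$.
\item[(b)] Every fully asymmetric Nash distribution of every symmetric $N\times2$ game is linearly stable.
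\item[(c)] Whenever a symmetric $N\times2$ game has a fully asymmetric Nash distribution $z$, smooth FP converges to a permutation of $z$ with probability 1, from any initial actions.
\end{itemize}
All three hold for every $N$ under the logit, probit and Cauchy rules.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:hessian}, $\nabla^2V(z)=-L(z)$ at a fully asymmetric Nash distribution $z$. By Proposition \ref{prop:design}, every fully asymmetric $z\in(-1,1)^N$ arises in this way. Hence (a) and (b) are equivalent.

Assume (a). A game as in (c) is $\Gamma_z$ by Proposition \ref{prop:design}, so (c) follows from Propositions \ref{prop:limit} and \ref{prop:unstable}.

Assume (c), and let $z\in(-1,1)^N$ be fully asymmetric. Applying (c) and Proposition \ref{prop:limit} to $\Gamma_z$ shows that some permutation of $z$ is not linearly unstable. Hence $L(z)\succeq0$, and $\varphi$ is monotone of order $N$. Suppose that it is not strictly so, and take $A$ from Lemma \ref{lem:monotone}(ii). For small $\epsilon\neq0$, we have $p_z+\epsilon A=p_x$ for a fully asymmetric $x\in(-1,1)^N$ that is not a permutation of $z$. By \eqref{eq:first},
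$$
\partial_iV(x)=\epsilon\res{\frac{A}{p_z\,(w-x_i)}}.
$$
This vanishes by \eqref{eq:HG}, because $(\varphi A)^{(N)}\equiv0$. So $x$ and $z$ are both fully asymmetric Nash distributions of $\Gamma_z$, and (c) cannot hold for both. This proves (a).

The final assertion follows from Proposition \ref{prop:rules}.
\end{proof}

Our second result covers all symmetric two-action games and all numbers of players at once.

\begin{theorem}\label{thm:dichotomy}
Let $\varphi$ be a smoothing rule.
\begin{itemize}
\item[(i)] Suppose that $\varphi$ is operator monotone and not rational. Then for every $N\geq2$, $\lambda>0$ and $z\in(-1,1)^N$, smooth FP in the symmetric game $\Gamma_z$ converges to a permutation of $z$ with probability 1.
\item[(ii)] Suppose that $\varphi$ is not operator monotone. Then for every $\epsilon\in(0,1)$ there is an $M=M(\varphi,\epsilon)$ with the following property. For every $N$, every $\lambda>0$ and every symmetric $N\times2$ game, with probability 1 the coordinates of $\lim_nx(n)$ take at most $M$ distinct values in $[-1+\epsilon,1-\epsilon]$.
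\end{itemize}
\end{theorem}
\begin{proof}
In case (i), $\varphi$ is strictly monotone of every order by Lemma \ref{lem:monotone}(ii), so Propositions \ref{prop:limit} and \ref{prop:unstable} apply. In case (ii), Proposition \ref{prop:limit} gives $\nabla^2V\preceq0$ at the limit. Choose one player for each distinct value in $[-1+\epsilon,1-\epsilon]$. By Proposition \ref{prop:hessian}, these values have a positive semidefinite Loewner matrix, and Lemma \ref{lem:cap} bounds their number.
\end{proof}

\begin{remark}
To apply Theorem \ref{thm:main}, it suffices to exhibit one rest point. For example, the three-player minority game has $U=-(x_1x_2+x_1x_3+x_2x_3)$, up to scale. The vanishing-noise limits of its logit Nash distributions include the pure equilibria, the uniform profile, and the equilibria with exactly one player mixing, uniformly \cite{KV}. For $\lambda<1$, the equation $t=\tanh(t/\lambda)$ has a positive root, and $(-t,0,t)$ is a Nash distribution. So for every $\lambda<1$, smooth FP converges to a permutation of $(-t,0,t)$ with probability 1.
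\end{remark}

\begin{remark}
Under (a), the games with a fully asymmetric Nash distribution form a nonempty open subset of $\R^N$, by the implicit function theorem. For the logit rule and any $\lambda$, this set even contains games with a strictly dominant action. Indeed, \eqref{eq:logit} gives $\partial_i\partial_jU_z<0$ for $i\neq j$. So $\partial_iU_z$ is smallest when all opponents play $+1$, where it equals
$$
\frac\lambda2\int_{|t|>1}\Big(\frac{(t-1)^{N-1}}{p_z(t)}-\frac1t\Big)dt.
$$
As $z\to(1,\ldots,1)$, the integral over $(1,2)$ tends to $+\infty$ by Fatou's lemma, and the rest stays bounded. These games have a single Nash equilibrium, which is strict, so they are regular in the sense of \cite{SP}. Yet no two players learn the same strategy. This is consistent with \cite{SP}, where the bound on $\lambda$ depends on the game.
\end{remark}

\begin{remark}
The restriction to two actions is essential. Let two players with three actions share the payoff 1 at $(1,2)$, $(2,1)$ and $(3,3)$, and 0 elsewhere. These three equilibria are strict, so for small $\lambda$ each has a linearly stable logit Nash distribution nearby. A fully asymmetric Nash distribution then coexists with a stable one that is not a permutation of it.
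\end{remark}

\section{Conclusions}\label{sec:conclusion}
In symmetric $N\times2$ games, the extent to which smooth FP can break symmetry is governed by the matrix monotonicity of the noise quantile function. Under the logit and probit rules, a fully asymmetric Nash distribution is learned whenever one exists, and a single common utility can assign any list of interior action frequencies to unlabeled agents. Under a rule that is not operator monotone, the number of distinct limiting strategies away from the boundary is bounded. Our results are asymptotic in time. Loewner matrices are nearly singular when their nodes are close, and it would be useful to know how the time needed to separate the players grows with $N$.

\begin{thebibliography}{99}
\bibitem{MS} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol. 14, 1996.
\bibitem{FK} D. Fudenberg and D. M. Kreps, ``Learning mixed equilibria,'' \emph{Games Econ. Behav.}, vol. 5, 1993.
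\bibitem{HS} J. Hofbauer and W. H. Sandholm, ``On the global convergence of stochastic fictitious play,'' \emph{Econometrica}, vol. 70, 2002.
\bibitem{MP} R. D. McKelvey and T. R. Palfrey, ``Quantal response equilibria for normal form games,'' \emph{Games Econ. Behav.}, vol. 10, 1995.
\bibitem{Wang} T. Wang, ``Sharp spectral thresholds for logit fixed points,'' arXiv:2605.15651, 2026.
\bibitem{SP} B. Swenson and H. V. Poor, ``Smooth fictitious play in $N\times2$ potential games,'' arXiv:1912.00251, 2019.
\bibitem{Loewner} K. L\"owner, ``\"Uber monotone Matrixfunktionen,'' \emph{Math. Z.}, vol. 38, 1934.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}. Stanford Univ. Press, 1968.
\bibitem{DH} J. Duffy and E. Hopkins, ``Learning, information, and sorting in market entry games: Theory and evidence,'' \emph{Games Econ. Behav.}, vol. 51, 2005.
\bibitem{KV} W. Kets and M. Voorneveld, ``Congestion, equilibrium and learning: The minority game,'' arXiv:0708.3542, 2007.
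\bibitem{HH} J. Hofbauer and E. Hopkins, ``Learning in perturbed asymmetric games,'' \emph{Games Econ. Behav.}, vol. 52, 2005.
\bibitem{Emmons} S. Emmons, C. Oesterheld, A. Critch, V. Conitzer, and S. Russell, ``For learning in symmetric teams, local optima are global Nash equilibria,'' in \emph{Proc. ICML}, 2022.
\bibitem{SoMa} G. So and Y.-A. Ma, ``Learnable mixed Nash equilibria are collectively rational,'' arXiv:2510.14907, 2025.
\bibitem{Hoeffding} W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 27, 1956.
\bibitem{JM} R. Jozsa and G. Mitchison, ``Symmetric polynomials in information theory: Entropy and subentropy,'' \emph{J. Math. Phys.}, vol. 56, 2015.
\bibitem{Silhavy} M. \v{S}ilhav\'y, ``A functional inequality related to analytic continuation,'' preprint, 2015.
\bibitem{KB} A. Katsevich and A. S. Bandeira, ``Likelihood maximization and moment matching in low SNR Gaussian mixture models,'' \emph{Comm. Pure Appl. Math.}, vol. 76, 2023.
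\bibitem{Singer} D. Singer, ``Stable orbits and bifurcation of maps of the interval,'' \emph{SIAM J. Appl. Math.}, vol. 35, 1978.
\bibitem{KS} O. Kozlovski and D. Sands, ``Higher order Schwarzian derivatives in interval dynamics,'' \emph{Fund. Math.}, vol. 206, 2009.
\bibitem{Pemantle} R. Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Ann. Probab.}, vol. 18, 1990.
\bibitem{RT} O. Raimond and P. Tarr\`es, ``Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes,'' arXiv:2311.02978, 2023.
\bibitem{Tadic} V. B. Tadi\'c, ``Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015.
\bibitem{Loj} S. {\L}ojasiewicz, \emph{Ensembles semi-analytiques}. IH\'ES, 1965.
\bibitem{HPS} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}. Springer, 1977.
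\bibitem{Donoghue} W. F. Donoghue, \emph{Monotone Matrix Functions and Analytic Continuation}. Springer, 1974.
\bibitem{Heinavaara} O. Hein\"avaara, ``Characterizing matrix monotonicity of fixed order on general sets,'' preprint, 2019.
\bibitem{Nevanlinna} R. Nevanlinna, \emph{Analytic Functions}. Springer, 1970.
\bibitem{HJT} F. Hansen, G. Ji, and J. Tomiyama, ``Gaps between classes of matrix monotone functions,'' \emph{Bull. London Math. Soc.}, vol. 36, 2004.
\end{thebibliography}

\end{document}
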